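\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\kappa}{\varkappa}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Energy loss beyond the cross-polytope]{Energy loss of spherical codes beyond the cross-polytope in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We measure an equal-energy code of $N$ points in $\mathbb R^n$ by the fraction of energy it loses, in Gaussian noise, against $N$ orthogonal signals with the same error probability. For large $n$ and $(2+\epsilon)n\le N\le n^{4/3}/4$ we find the least possible loss at every energy, up to a factor depending only on $\epsilon$. For fixed $N/n>2$ and bounded energy per bit it has order $\sqrt{\ln n}/n$, while the loss of the best antipodal code has order $(\ln n)/n$. For fixed $N/n>2$ and large $n$, no antipodal code is optimal at any energy.
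\end{abstract}

\maketitle

\section{Introduction}

Let a code $U=(u_1,\ldots,u_N)$ consist of unit vectors in $\mathbb R^n$, with inner products $\rho_{ij}=u_i\cdot u_j$. One of the signals $au_i$, $a>0$, is chosen uniformly, a standard Gaussian vector is added to it, and the receiver picks the nearest signal. The probability of success is
\begin{equation}\label{eq:P}
P(U,a)=\frac{(2\pi)^{-n/2}}{N}\int_{\mathbb R^n}\max_i e^{-|x-au_i|^2/2}\,dx .
\end{equation}
Denote by $Q(b)$ the same probability for $N$ orthogonal signals of length $b$ in $\mathbb R^N$. It increases strictly from $1/N$ to $1$, so the equation
$$
P(U,a)=Q\bigl(a\sqrt{1-L}\bigr)
$$
defines a number $L=L(U,a)$, which we call the \emph{loss}. A code is \emph{optimal} if it maximizes $P$, that is minimizes $L$, for the given $n$, $N$ and $a$.

\begin{remark}\label{rem:slepian}
The value \eqref{eq:P} depends only on the distances between the signals. Hence a code with $\rho_{ij}=s$ for all $i\ne j$ has loss $s$. Slepian's inequality \cite{slepian} says that increasing the correlations of standard Gaussian variables makes their maximum stochastically smaller. With \eqref{eq:slice} below it gives $L\le\max_{i\ne j}\rho_{ij}$. In particular, for $N\le 2n$ the vertices of the cross-polytope provide codes with $L\le0$.
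\end{remark}

A code is \emph{antipodal} if it splits into pairs $\pm u$. Balitskiy, Karasev and Tsigler \cite{bkt} sliced \eqref{eq:P} into Gaussian measures of polyhedra and deduced from \v{S}id\'ak's inequality that, for $N\le2n$, mutually orthogonal pairs form a best antipodal code. Their conjectures on the simplex have since been proved by Mulgund \cite{mul1,mul2} and by Jin, Li, Tan and Wang \cite{jltw}; thus always $L\ge-1/(N-1)$. For $N>2n$ these results compare $U$ with codes that do not fit into $\mathbb R^n$, and they give no positive lower bound on the loss.

More is known as $a\to\infty$, when $L$ tends to the largest inner product. For fixed $N/n>2$, Balla \cite{balla} showed that its least value has order $n^{-2/3}$, whereas the Welch bound \cite{welch} forces order at least $n^{-1/2}$ for antipodal codes. Finer expansions as $a\to\infty$ are studied in \cite{zlatanov}. The limit $a\to0$ concerns the mean width, for which the simplex and the cross-polytope were compared in \cite{klz}. We find the order of the least loss at all energies.

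Throughout the paper $\epsilon>0$ is fixed, $n$ is sufficiently large in terms of $\epsilon$ only, and
\begin{equation}\label{eq:range}
(2+\epsilon)n\le N\le \tfrac14 n^{4/3},\qquad \kappa=N/n,\qquad \tau=a^2+\ln n .
\end{equation}
The letters $c,C$ denote positive constants depending only on $\epsilon$, and $A\asymp B$ means $cB\le A\le CB$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:range}, for large $n$ and every $a>0$,
$$
\min_U L(U,a)\asymp\frac1n\min\bigl\{\tau,\ \sqrt\tau+\kappa,\ n^{1/3}\bigr\}.
$$
\end{theorem}

Call a code \emph{flat} if all its inner products are at least $-n^{-1/2}$. Equiangular tight frames and unions of mutually unbiased bases of $\mathbb R^n$ are flat.

\begin{theorem}\label{thm:antipodal}
Under \eqref{eq:range}, for large $n$, even $N$ and every $a>0$,
$$
\min_{U\ \mathrm{antipodal}} L(U,a)\asymp\frac1n\min\bigl\{\tau,\ n^{1/2}\bigr\}.
$$
The lower bound also holds for flat codes, with $N$ of either parity.
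\end{theorem}

\begin{corollary}\label{cor:never}
There is $\eta=\eta(\epsilon)>0$ such that for large $n$ and $(2+\epsilon)n\le N\le\eta\, n\ln n$ no antipodal code and no flat code is optimal for any $a>0$.
\end{corollary}

\begin{corollary}\label{cor:width}
Let $Z$ be a standard Gaussian vector in $\mathbb R^n$ and let $\xi_1,\ldots,\xi_N$ be independent standard Gaussian variables. Under \eqref{eq:range}, for large $n$,
$$
1-\frac{\max_U\E\max_i u_i\cdot Z}{\E\max_i\xi_i}\asymp\frac1n\min\bigl\{\ln n,\ \sqrt{\ln n}+\kappa\bigr\}.
$$
\end{corollary}

\begin{remark}
Informally, a pair with inner product $\rho$ costs $h(\tau\rho)$, where
$$
h(x)=e^x-1-x .
$$
This is quadratic near zero and only linear on the negative side. The dimension forces $\sum\rho_{ij}^2$ to be large, and a good code puts most of this sum into negative inner products well below $-1/\tau$. In an antipodal code such products come with positive twins. We do not find the sharp constants, and we do not treat $N=(2+o(1))n$.
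\end{remark}

In Section~\ref{sec:slicing} we bound the Gaussian measure of a slice in terms of $h$. In Section~\ref{sec:inner} we estimate the resulting sums using the dimension. Section~\ref{sec:lower} proves the lower bounds in both theorems. Section~\ref{sec:blocks} gives the matching codes and the corollaries.

\section{Slicing with a tilted Gaussian measure}\label{sec:slicing}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi=1-\Phi$. We often use $\phi(t-u)\le\phi(t)e^{tu}$ and, for $t>0$, $\Psi(t)\le\phi(t)/t$. Let $F_U(t)$ be the Gaussian measure of the polyhedron $\{x: u_i\cdot x\le t\text{ for all }i\}$. The slicing of \cite{bkt} reads
\begin{equation}\label{eq:slice}
P(U,a)=\frac{e^{-a^2/2}}N\,\E e^{a\max_iu_i\cdot Z}
=\frac{ae^{-a^2/2}}N\int_{\mathbb R}e^{at}\bigl(1-F_U(t)\bigr)\,dt .
\end{equation}
Define three levels by
$$
\Phi(t_0)^N=N^{-4},\qquad N\phi(t_1)=10^{-5}t_1,\qquad t_2=40\sqrt{\ln N}.
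$$
Then $t_0<t_1<t_2$ and $t_0\sim t_1\sim\sqrt{2\ln N}$.

Our polyhedra need not be symmetric. Following Mulgund \cite{mul1}, we replace symmetry by an exponential tilt that moves the barycenter to the origin. Fix $t\ge t_0$. For a positive definite $N\times N$ correlation matrix $R$, let $X$ be a centered Gaussian vector with covariance $R$. Put $F_R(y)=\Pr(X\le y)$, with coordinatewise inequality, and
$$
\Gamma(R)=\min_{\alpha\in\mathbb R^N}\ln\E\bigl[e^{\alpha\cdot X};\,X\le t\one\bigr]
=\min_{\alpha\in\mathbb R^N}\Bigl(\tfrac12\alpha\cdot R\alpha+\ln F_R(t\one-R\alpha)\Bigr).
$$
The minimized function has positive definite Hessian. It tends to infinity with $|\alpha|$, since the origin is interior to $\{x\le t\one\}$. So the minimizer depends smoothly on $R$ and is the unique solution of
\begin{equation}\label{eq:fixed}
\alpha=\nabla\ln F_R(y),\qquad y=t\one-R\alpha .
\end{equation}
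We regard $R_{ij}=R_{ji}$, $i\ne j$, as one variable. Plackett's identity \cite{plackett} $\partial F_R/\partial R_{ij}=\partial_i\partial_jF_R$ and \eqref{eq:fixed} give
$$
\frac{\partial\Gamma}{\partial R_{ij}}=\alpha_i\alpha_j-2\alpha_i\alpha_j+\frac{\partial_i\partial_jF_R(y)}{F_R(y)}=\partial_i\partial_j\ln F_R(y).
$$

Fix $i$ and let
$$
g(x)=\Pr(X_j\le y_j\ \forall j\ne i\mid X_i=x)=\Pr(X_j-R_{ij}X_i\le y_j-R_{ij}x\ \ \forall j\ne i).
$$
Gaussian distribution functions are log-concave \cite{prekopa}, so $\ell=\ln g$ is concave. We have
$$
\partial_i\ln F_R(y)=g(y_i)\phi(y_i)\Big/\int_{-\infty}^{y_i}g\phi ,
$$
and the operator $\sum_{j\ne i}R_{ij}\,\partial/\partial y_j$ takes $g$ to $-g'$. Applying it to the last formula, we get
\begin{equation}\label{eq:D}
\begin{split}
D_i(R):=\sum_{j\ne i}R_{ij}\frac{\partial\Gamma}{\partial R_{ij}}
&=\alpha_i\bigl(\E[\ell'(X_i)\mid X\le y]-\ell'(y_i)\bigr)\\
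&=\alpha_i\int_{-\infty}^{y_i}\Pr(X_i\le x\mid X\le y)\,(-\ell''(x))\,dx\ \ge0 .
\end{split}
\end{equation}
This yields a one-sided counterpart of \v{S}id\'ak's monotonicity theorem for symmetric boxes \cite{sidak}. The comparison with $\Gamma(I)$ alone also follows from the product inequality used in \cite[Lemma~4.1]{mul1}.

\begin{lemma}\label{lem:monotone}
For $\lambda\in[0,1)^N$ let $R^\lambda$ be the correlation matrix with off-diagonal entries $\lambda_i\lambda_j\rho_{ij}$. Then for $t\ge t_0$
$$
\ln F_U(t)\ge\Gamma(R^\lambda)\ge\Gamma(I)\ge N\ln\Phi(t)-4N\phi(t)^2 .
$$
\end{lemma}

\begin{proof}
The matrix $R^\lambda$ is positive definite, and $\lambda_i\,\partial\Gamma(R^\lambda)/\partial\lambda_i=D_i(R^\lambda)\ge0$. Taking $\alpha=0$ shows that $\Gamma(R^\lambda)\le\ln F_{R^\lambda}(t\one)$, which tends to $\ln F_U(t)$ as $\lambda\to\one$. This proves the first two inequalities.

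Next, $\Gamma(I)=N\min f$ for the convex function $f(\alpha)=\alpha^2/2+\ln\Phi(t-\alpha)$. For large $t$ we have $-2\phi(t)\le f'(0)<0<f'(2\phi(t))$. Hence $\min f\ge f(0)-4\phi(t)^2$.
\end{proof}

For matrices with few large entries, \eqref{eq:D} gives a definite gain.

\begin{lemma}\label{lem:gain}
Let $t_1\le t\le t_2$. Suppose that $|R_{ij}|\le10^{-6}$ for $i\ne j$, and that each row of $R$ has at most $\sqrt N$ off-diagonal entries with $|R_{ij}|>t^{-2}$. Then
$$
\Gamma(R)-\Gamma(I)\ge c\,\frac{\phi(t)^2}{t^2}\sum_{i\ne j}h(t^2R_{ij}/4).
$$
\end{lemma}

\begin{proof}
It is enough to show that
\begin{equation}\label{eq:Dlower}
D_i(R)\ge c\,\phi(t)^2\sum_{j\ne i}R_{ij}\bigl(e^{t^2R_{ij}/4}-1\bigr).
\end{equation}
Indeed, the matrices $R_\theta=I+\theta(R-I)$, $0<\theta\le1$, satisfy the same assumptions, and we can then integrate $\frac{d}{d\theta}\Gamma(R_\theta)=\frac1{2\theta}\sum_iD_i(R_\theta)$.

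\emph{Step 1: the tilt is small.} For any $\alpha\in[0,6\phi(t)]^N$ we have
$$
|(R\alpha)_j|\le6\phi(t)\bigl(1+\sqrt N+N/t^2\bigr)\le12N\phi(t)/t^2\le1/t .
$$
So $y=t\one-R\alpha$ satisfies $\phi(y_j)\le e\phi(t)$ and $F_R(y)\ge1-\sum_j\Psi(y_j)\ge1/2$. Hence $0\le\partial_j\ln F_R(y)\le6\phi(t)$. By Brouwer's theorem the solution of \eqref{eq:fixed} lies in this cube. From now on $\alpha,y$ denote that solution; in particular $|y_j-t|\le1/t$ and $\phi(y_j)\asymp\phi(t)$.

\emph{Step 2: conditional tails.} Condition on the values of $X_j$, $j\in J$, where $|J|\in\{1,2\}$ and the values lie in $[-2t,2t]$. For $l\notin J$ put $m_l=\max_{j\in J}|R_{jl}|$. The conditional mean of $X_l$ is at most $5tm_l$ in absolute value, and its conditional variance lies in $[1/2,1]$. So after standardizing $X_l$, the threshold $y_l$ becomes a number
$$
\zeta_l\ge t-1/t-5tm_l\ge t/2 .
$$
We have $m_l\le t^{-2}$ for all but $2\sqrt N$ indices, and always $e^{5t^2m_l}\le N^{1/100}$. Therefore
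\begin{equation}\label{eq:tails}
\sum_{l\notin J}\phi(\zeta_l)\le\phi(t)\sum_{l\notin J} e^{1+5t^2m_l}\le500N\phi(t)\le\frac t{200},
\qquad \sum_{l\notin J}\Psi(\zeta_l)\le\frac1{100}.
\end{equation}
With $J=\{i\}$ this gives $g\ge1/2$ on $[-2t,2t]$. Consequently $\alpha_i\ge c\phi(t)$, and $\Pr(X_i\le x\mid X\le y)\ge\Phi(x)/4$ for $|x|\le t/2$.

\emph{Step 3: concavity of $g$.} Let $|x|\le t/2$. Write $g(x)=K(z(x))$, where
$$
z_j(x)=\frac{y_j-R_{ij}x}{\sqrt{1-R_{ij}^2}}\ge\frac t2\qquad(j\ne i)
$$
and $K$ is the joint distribution function of the standardized variables $X_j-R_{ij}X_i$. Denote their correlations by $\omega_{jl}$. The derivative $\partial_jK$ is $\phi(z_j)$ times a conditional probability, and differentiating it once more gives
$$
\partial_j^2K=-z_j\partial_jK-\sum_{l\ne j}\omega_{jl}\,\partial_j\partial_lK .
$$
Use Step 2 with the condition $X_i=x$, $X_j=y_j$. It gives $\partial_jK\ge\phi(z_j)/2$. The mixed derivative is nonnegative and at most the joint density of the two variables, so $\partial_j\partial_lK\le2\phi(z_j)\phi(\zeta_l)$. By $2z_j'z_l'\le (z_j')^2+(z_l')^2$ and \eqref{eq:tails},
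$$
-g''(x)\ge\sum_j(z_j')^2\Bigl(z_j\partial_jK-2\sum_{l\ne j}\partial_j\partial_lK\Bigr)\ge\frac t5\sum_{j\ne i}R_{ij}^2\,\phi(z_j(x)).
$$
Since $g\le1$, the same lower bound holds for $-\ell''\ge-g''/g$. Now \eqref{eq:D} gives
$$
D_i(R)\ge c\,\phi(t)\sum_{j\ne i}I_j,\qquad I_j=tR_{ij}^2\int_{-t/2}^{t/2}\Phi(x)\phi(z_j(x))\,dx .
$$

\emph{Step 4: the integral.} Put $\rho=R_{ij}$ and note that
$$
\frac{\phi(z_j(x))}{\phi(y_j)}=\exp\frac{2\rho xy_j-\rho^2(x^2+y_j^2)}{2(1-\rho^2)}
=\frac1{\phi(x)}\,\phi\Bigl(\frac{x-\rho y_j}{\sqrt{1-\rho^2}}\Bigr).
$$
If $\rho\ge0$, the exponent is at least $t^2\rho/4$ on $[t/3,t/2]$, so $I_j\ge c\phi(t)t^2\rho^2e^{t^2\rho/4}$.

If $-1/t\le\rho<0$, the exponent is at least $-C$ for $0\le x\le\min\{t/2,1/(t|\rho|)\}$, so $I_j\ge c\phi(t)\min\{t^2\rho^2,|\rho|\}$.

If $\rho<-1/t$, integrate over $[\rho y_j,\rho y_j+1]$. There $\phi(x)\phi(z_j(x))\ge c\phi(t)$ and $\Phi(x)/\phi(x)\ge c/(1+|x|)\ge c/(t|\rho|)$, so $I_j\ge c\phi(t)|\rho|$.

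In each case $I_j\ge c\phi(t)\rho(e^{t^2\rho/4}-1)$, which proves \eqref{eq:Dlower}.
\end{proof}

\section{Inner products of more than \texorpdfstring{$2n$}{2n} vectors}\label{sec:inner}

To treat both theorems together, put
$$
\begin{array}{lll}
r(\beta)=\frac1n\min\{\beta,\sqrt\beta+\kappa\},&\beta_*=n^{2/3}&\text{for arbitrary codes},\\[3pt]
r(\beta)=\beta/n,&\beta_*=n^{1/2}&\text{for antipodal and for flat codes}.
\end{array}
$$
In both cases the claimed order of the loss is that of $r(\min\{\tau,\beta_*\})$, and changing $\beta$ by a bounded factor changes $r(\beta)$ by a bounded factor. For $1\le\beta\le\beta_*$ we have $Nr(\beta)\ge\sqrt\beta$ and $\beta r(\beta)\le2$.

The next lemma is a soft analogue of Balla's bound \cite{balla}: large positive inner products are allowed, at a price. As in that bound, cubic expressions in the Gram matrix are decisive.

\begin{lemma}\label{lem:row}
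For $1\le\beta\le\beta_*$ the number $T=\max_i\sum_{j\ne i}h(\beta\rho_{ij})$ is at least $cN\beta r(\beta)$.
\end{lemma}

\begin{proof}
We use the Welch bound $\sum_{i\ne j}\rho_{ij}^2\ge N(\kappa-1)$, which is the Cauchy--Schwarz inequality for the nonzero eigenvalues of the Gram matrix, and the estimates
$$
h(x)\ge x^2/3\quad(x\ge-1),\qquad h(x)\ge|x|/3\quad(x\le-1),\qquad h(x)\ge x^3/6\quad(x\ge0).
$$
For a flat code they give $T\ge\beta^2(\kappa-1)/3$. For an antipodal code, apply the Welch bound to one vector from each pair and use $h(x)+h(-x)\ge x^2$ to get $T\ge\beta^2(\kappa/2-1)$. Both bounds are at least $c\kappa\beta^2$.

For an arbitrary code, write the Gram matrix as $I-B+S$. Here $B_{ij}=-\rho_{ij}$ if $\rho_{ij}<-1/\beta$, and $B_{ij}=0$ otherwise; $S$ holds the remaining off-diagonal entries. For every $i$,
$$
\sum_jB_{ij}\le d:=3T/\beta,\qquad\sum_jS_{ij}^2\le\sigma:=3T/\beta^2 .
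$$
Suppose that $T\le\eta\kappa\beta\min\{\beta,\sqrt\beta+\kappa\}$ with a small $\eta=\eta(\epsilon)$. Then $b=\frac1N\sum_{i,j}B_{ij}^2$ satisfies $b\ge\kappa-1-3\eta\kappa$. As $\kappa\ge2+\epsilon$, we get, with $c$ independent of $\eta$,
\begin{equation}\label{eq:b}
b\ge c\kappa,\qquad b-1\ge cb .
\end{equation}

Let first $\kappa\ge\sqrt\beta$. From $\sum_{i,j}\rho_{ij}^3=|\sum_iu_i^{\otimes3}|^2\ge0$ we have $\sum B_{ij}^3\le N(1+6T/\beta^3)$. By Cauchy--Schwarz,
$$
b^2\le d\,(1+6T/\beta^3)=3T/\beta+18T^2/\beta^4\le(6\eta+18\eta^2)\kappa^2,
$$
which contradicts \eqref{eq:b}.

Let now $\kappa<\sqrt\beta$. Then $T\le2\eta\kappa\beta^{3/2}$, so $\sigma\le6\eta$ and $d\sigma\le36\eta^2\kappa^2$. The matrix $B$ has nonnegative entries and zero diagonal. Its eigenvalues $\mu_l$ therefore satisfy
$$
\mu_l\le d,\qquad\sum\mu_l=0,\qquad\sum\mu_l^2=Nb,\qquad\sum\mu_l^3\ge0 .
$$
Put $e_l=\max\{\mu_l-1,0\}$. Since $S-(B-I)$ is positive semidefinite, monotonicity of eigenvalues gives $\sum e_l^2\le\operatorname{tr}S^2\le N\sigma$. Hence
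\begin{align*}
b(b-1)&\le\frac1N\sum_l(\mu_l-1)(\mu_l+b)^2\le\frac1N\sum_le_l(e_l+2b)^2\\
&\le2d\sigma+8b^2\sqrt\sigma\le72\eta^2\kappa^2+8b^2\sqrt{6\eta},
\end{align*}
which again contradicts \eqref{eq:b}.
\end{proof}

The Gram matrix of a code need not satisfy the assumptions of Lemma~\ref{lem:gain}. We now damp it so that no row is too heavy while the total stays large.

\begin{lemma}\label{lem:damp}
For $1\le\beta\le\beta_*$ there are $\lambda_1,\ldots,\lambda_N\in(0,1]$ such that the sums $T_i=\sum_{j\ne i}h(\beta\lambda_i\lambda_j\rho_{ij})$ satisfy
$$
\max_iT_i\le N\beta r(\beta),\qquad\sum_iT_i\ge cN^2\beta r(\beta).
$$
\end{lemma}

\begin{proof}
Let $T=\eta N\beta r(\beta)$ with a small $\eta=\eta(\epsilon)$, and $H(x)=\int_0^xh(v)\,dv/v$. The function
$$
T\sum_i\ln\lambda_i-\sum_{i<j}H(\beta\lambda_i\lambda_j\rho_{ij})
$$
attains its maximum on $(0,1]^N$, because the second sum is bounded. At the maximum $T_i\le T$, with equality whenever $\lambda_i<1$. So it suffices to show that at least $\epsilon N/(8+4\epsilon)$ indices have $\lambda_i<1$.

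If not, delete the corresponding vectors, and in the antipodal case also their partners. What remains is a code of the same class with at least $\max\{N/2,(2+\epsilon/2)n\}$ vectors, and its undamped row sums are at most $T$. For small $\eta$ this contradicts Lemma~\ref{lem:row} with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

Together with Section~\ref{sec:slicing} this gives an inequality of \v{S}id\'ak type that depends on the dimension and needs no symmetry.

\begin{theorem}\label{thm:slice}
Under \eqref{eq:range}, for large $n$ and $t_1\le t\le t_2$,
$$
F_U(t)\ge\Phi(t)^N\exp\bigl(cN^2\phi(t)^2\,r(\ln n)\bigr).
$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:damp} with $\beta=10^{-6}t^2/4\asymp\ln n$ and let $R=R^{\lambda/1000}$. Then $t^2R_{ij}/4=\beta\lambda_i\lambda_j\rho_{ij}$ for $i\ne j$. Each entry with $|R_{ij}|>t^{-2}$ contributes at least $h(-1/4)$ to $T_i$, while $T_i\le\kappa\beta^2=o(\sqrt N)$ because $\kappa\le N^{1/4}$. So Lemma~\ref{lem:gain} applies, and with Lemma~\ref{lem:monotone} it gives
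$$
\ln F_U(t)\ge N\ln\Phi(t)+N^2\phi(t)^2\bigl(c\,r(\beta)-4/N\bigr).
$$
The term $4/N$ is negligible since $Nr(\beta)\ge\sqrt\beta\to\infty$.
\end{proof}

\section{Lower bounds for the loss}\label{sec:lower}

\subsection{Small and moderate energy}\label{sec:moderate}
Let $a\le20\sqrt{\ln N}$, so that $\tau\asymp\ln n$. By \eqref{eq:slice},
\begin{equation}\label{eq:Delta}
Q(a)-P(U,a)=\frac{ae^{-a^2/2}}N\,\Delta,\qquad\Delta=\int_{\mathbb R}e^{at}\bigl(F_U(t)-\Phi(t)^N\bigr)\,dt .
\end{equation}
Put $w(t)=N^2\phi(t)^2\Phi(t)^{N-2}$ and $W(b)=\int_{\mathbb R}e^{bt}w(t)\,dt$. For $0\le b\le20\sqrt{\ln N}$ we have two tail estimates:
\begin{equation}\label{eq:far}
\int_{-\infty}^{t_0}e^{bt}\min\{3N^{-4},\Phi(t)\}\,dt\le N^{-3}e^{bt_1},\qquad
\int_{t_2}^\infty N^2e^{bt-0.9t^2}\,dt\le N^{-3}.
\end{equation}
For the first one split the integral at $-t_2$, and for the second one use $b\le t/2$.

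On $[t_1,t_1+1/t_1]$ we have $w\ge ct_1^2$. For $t\le t_1$ we have $\phi(t)\le2t_1\Psi(t)$, because $\phi/\Psi$ increases. Therefore
$$
\int_{-\infty}^{t_1}w\le2t_1N^2\int_0^1(1-v)v^{N-2}\,dv\le4t_1 .
$$
With the second estimate in \eqref{eq:far} it follows that
\begin{equation}\label{eq:W}
W(b)\asymp\int_{t_1}^{t_2}e^{bt}w(t)\,dt\ge ct_1e^{bt_1}.
\end{equation}
Differentiating $Q(b)=\int\phi(x)\Phi(x+b)^{N-1}dx$ gives $Q'(b)=\frac{N-1}{N^2}e^{-b^2/2}W(b)$. By \eqref{eq:W}, $Q'(b)\asymp Q'(a)$ when $0\le b\le a\le b+1/t_2$. Thus for $0<s\le N^{-1/2}$
\begin{equation}\label{eq:convert}
Q(a)-Q\bigl(a\sqrt{1-s}\bigr)\asymp\frac{ae^{-a^2/2}}N\,s\,W(a).
\end{equation}

Now we estimate $F_U-\Phi^N$ from below. On $[t_1,t_2]$ it is at least $c\,r(\ln n)w$ by Theorem~\ref{thm:slice}. For the other $t\ge t_0$ it is at least $-4w/N$ by Lemma~\ref{lem:monotone}. For $t<t_0$ it is at least $-\min\{N^{-4},\Phi(t)\}$. By \eqref{eq:far} and \eqref{eq:W},
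$$
\Delta\ge\bigl(c\,r(\ln n)-C/N\bigr)W(a).
$$
Since $Nr(\ln n)\to\infty$ and $r(\ln n)=o(N^{-1/2})$, comparing \eqref{eq:Delta} with \eqref{eq:convert} gives $L\ge c\,r(\ln n)$, as required.

\subsection{Large energy}
Let $a>20\sqrt{\ln N}$. Two signals with inner product $\rho$ are confused with probability $k(\rho)=\Psi\bigl(a\sqrt{(1-\rho)/2}\bigr)$. Denote by $\bar k$ the average of $k(\rho_{ij})$ over $i\ne j$. Craig's formula \cite{craig}, $\Psi(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\theta)}d\theta$ for $x\ge0$, shows that
\begin{equation}\label{eq:craig}
k(\rho)=\int_{a^2/4}^\infty e^{\gamma\rho}\,d\nu(\gamma)
\end{equation}
for a positive measure $\nu$. In particular, $k(\rho')\ge e^{a^2(\rho'-\rho)/4}k(\rho)$ for $\rho\le\rho'\le1$.

\begin{lemma}\label{lem:high}
Let $a>20\sqrt{\ln N}$ and $1/N\le s\le1/20$. If $\bar k\ge k(s)$ then $L\ge s/2$. If $\bar k\le k(s)$ then $L\le2s$.
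\end{lemma}

\begin{proof}
Put $\mathcal E=(1-P)/(N-1)$. The union bound gives $\mathcal E\le\bar k$ for every code, in any dimension.

Suppose that $\rho_{ij}\le1/10$ for all $i\ne j$. If $au_i$ is sent and both $au_j$ and $au_l$ are at least as close to the received point, then the noise $Z$ satisfies
$$
Z\cdot(u_j+u_l-2u_i)\ge am,\qquad m=2-\rho_{ij}-\rho_{il}\ge1.8 .
$$
Here $|u_j+u_l-2u_i|^2\le4m-1.8\le m^2/0.6$, so this event has probability at most $e^{-0.3a^2}$. As $k(0)\ge e^{-0.26a^2}$, the Bonferroni inequality gives
\begin{equation}\label{eq:bonf}
\bar k-N^{-2}k(0)\le\mathcal E\le\bar k .
\end{equation}
This applies in particular to the codes with all inner products equal to $s/2$ or to $2s$. Both $k(s)-k(s/2)$ and $k(2s)-k(s)$ are at least $sk(0)$. Comparing $U$ with these two codes proves the second assertion, and proves the first one when $U$ satisfies \eqref{eq:bonf}.

Finally, if some $\rho_{ij}>1/10$ with $i\ne j$, then this pair alone gives $\mathcal E\ge N^{-2}k(1/10)\ge N^{-2}e^{a^2/80}k(1/20)\ge k(1/20)$. So $L\ge1/20$.
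\end{proof}

Take $\beta=\min\{a^2/4,\beta_*\}$. We have $\sum_{i\ne j}\rho_{ij}\ge-N$, and $h(\lambda x)\le h(x)$ for $0\le\lambda\le1$. So Lemma~\ref{lem:damp} gives
$$
\frac1{N(N-1)}\sum_{i\ne j}e^{\beta\rho_{ij}}\ge1-\frac\beta{N-1}+c\beta r(\beta)\ge e^{\beta s},
$$
where $s$ is a small constant multiple of $r(\beta)$. Here we used $Nr(\beta)\to\infty$ and $\beta r(\beta)\le2$. By Jensen's inequality the average of $e^{\gamma\rho_{ij}}$ is then at least $e^{\gamma s}$ for all $\gamma\ge\beta$. Hence $\bar k\ge k(s)$ by \eqref{eq:craig}, and $L\ge c\,r(\beta)$ by Lemma~\ref{lem:high}. Since $a^2\asymp\tau$, the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:antipodal} are proved.

\section{Block configurations}\label{sec:blocks}

\subsection{The loss of an orthogonal union}
Our codes consist of \emph{blocks} lying in mutually orthogonal subspaces.

\begin{lemma}\label{lem:blocks}
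Let each block of $U$ have at most $M$ vectors, and let $\rho_{ij}\le s$ for $i\ne j$, where $0<s\le1/\tau$. If $a\le20\sqrt{\ln N}$, assume also that $M\le4\sqrt N$. Then $L\le C(\delta+1/N)$ with $\delta=Ms/N$. If every block is antipodal or is a single vector, the same holds with $\delta=\tau Ms^2/N$.
\end{lemma}

\begin{proof}
We may assume $M\le N$. Let $f$ be increasing on $[-1,1]$, with $f(0)=0$ and $f'(v)=1+O(\tau|v|)$ for $|v|\le1/\tau$. Then for every $i$
\begin{equation}\label{eq:f}
\sum_{j\ne i}f(\rho_{ij})\le CN\delta .
\end{equation}
Indeed, there are at most $M$ nonzero terms, each at most $Cs$. In an antipodal block the partner of $u_i$ contributes $f(-1)\le0$, and the other terms form pairs $f(\rho)+f(-\rho)\le C\tau s^2$ with $|\rho|\le s$.

Let $a>20\sqrt{\ln N}$. Since $k'(v)=k'(0)e^{a^2v/4}(1-v)^{-1/2}$, we can take $f=(k-k(0))/k'(0)$. By convexity, $\bar k\le k(0)+C\delta k'(0)\le k(C\delta+1/N)$. As $\delta\le1/\tau$, Lemma~\ref{lem:high} finishes this case.

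Let $a\le20\sqrt{\ln N}$. Put $\delta'=\delta+1/N=o(N^{-1/2})$. Take $t_0\le t\le t_2$ and $p=\Psi(t)\le4(\ln N)/N$. By Plackett's identity,
$$
\Pr(u_i\cdot Z>t,\ u_j\cdot Z>t)=p^2+\phi(t)^2f(\rho_{ij}),\qquad
f(\rho)=\int_0^\rho\frac{e^{t^2v/(1+v)}}{\sqrt{1-v^2}}\,dv,
$$
and \eqref{eq:f} applies to this $f$. By the Bonferroni inequalities, the slice defined by a block of $m$ vectors has measure at most
$$
1-mp+\binom m2p^2+CmN\delta\phi(t)^2\le(1-p)^m+m^3p^3+CmN\delta\phi(t)^2 .
$$
Here $m^2p^3\le16Np\,\phi(t)^2/t^2\le C\phi(t)^2$ and $(1-p)^m\ge1/2$. The blocks are independent, so
$$
F_U(t)\le\Phi(t)^N\exp\bigl(C\delta'N^2\phi(t)^2\bigr).
$$
The exponent is at most $1$, because $N\phi(t)\le C(\ln N)^{3/2}$. Thus $F_U-\Phi^N\le C\delta'w$ on $[t_0,t_2]$, and $F_U(t)\le\min\{3N^{-4},\Phi(t)\}$ for $t\le t_0$. For $t\ge t_2$ the Bonferroni inequality for the whole code gives
$$
F_U(t)-\Phi(t)^N\le\sum_{i<j}\Pr\bigl((u_i+u_j)\cdot Z>2t\bigr)\le N^2e^{-0.9t^2}.
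$$
By \eqref{eq:far} and \eqref{eq:W} we get $\Delta\le C\delta'W(a)$. Now \eqref{eq:Delta} and \eqref{eq:convert} give $L\le C\delta'$.
\end{proof}

\subsection{Antipodal blocks from Kerdock codes}
For $m$ a power of $4$ there are $m/2+1$ orthonormal bases of $\mathbb R^m$ such that vectors of different bases have inner products $\pm m^{-1/2}$, see \cite{ccks}. With their negatives they form an antipodal code of $m(m+2)$ vectors with inner products at most $s=m^{-1/2}$.

Let $m$ be the largest power of $4$ that is less than $\min\{n,8(\tau^2+\kappa)\}$. Then $m\ge2\kappa$, so $M=2\lceil\kappa m\rceil\le m(m+2)$. The space $\mathbb R^{n-1}$ contains at least $n/(2m)$ mutually orthogonal $m$-dimensional subspaces. Putting at most $M/2$ pairs of the above code into each, we place $\lfloor N/2\rfloor$ pairs. If $N$ is odd, we add the last basis vector of $\mathbb R^n$.

If $8(\tau^2+\kappa)>n$, then $m\ge n/4$ and $\tau\ge\sqrt n/4$, and $L\le2n^{-1/2}$ by Remark~\ref{rem:slepian}. Otherwise $\tau\le\sqrt m\le\sqrt n$. For $a\le20\sqrt{\ln N}$ we also have $M\le24\kappa(\tau^2+\kappa)\le4\sqrt N$, since $\kappa^2\le\sqrt N/8$ by \eqref{eq:range}. So Lemma~\ref{lem:blocks} applies with $\delta=\tau M/(mN)\le3\tau/n$. In both cases
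$$
L\le\frac Cn\min\{\tau,\sqrt n\}.
$$
This completes the proof of Theorem~\ref{thm:antipodal}, and that of Theorem~\ref{thm:main} for $\kappa\ge\tau$.

\subsection{Blocks from generalized quadrangles}
For every prime power $q$ there is a code of $(q+1)(q^3+1)$ unit vectors in dimension $q(q^2-q+1)$ with inner products $-1/q$ and $1/q^2$. It is due to Cameron, Goethals and Seidel \cite{cgs}; see also \cite[Table~1]{ck}. So $\mathbb R^{q^3}$ contains $q^4$ unit vectors with inner products at most $s=q^{-2}$.

Assume $\kappa<\tau$, and let $q$ be the largest power of $2$ not exceeding $\min\{n^{1/3},2\sqrt\tau+4\kappa\}$. By \eqref{eq:range} we have $q\ge2\kappa$, so $M=\lceil2\kappa q^3\rceil\le q^4$. There are at least $n/(2q^3)$ mutually orthogonal subspaces of dimension $q^3$. Putting at most $M$ vectors of the above code into each, we place $N$ vectors.

If $2\sqrt\tau+4\kappa>n^{1/3}$, then $L\le q^{-2}\le4n^{-2/3}$ by Remark~\ref{rem:slepian}. Otherwise $q\ge\sqrt\tau$, and for $a\le20\sqrt{\ln N}$ we have $M\le(6\tau)^4\le4\sqrt N$. So Lemma~\ref{lem:blocks} applies with $\delta=M/(q^2N)\le3q/n$. In both cases
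$$
L\le\frac Cn\min\{\sqrt\tau+\kappa,\ n^{1/3}\}.
$$
As $\sqrt\tau+\kappa\le2\tau$, this completes the proof of Theorem~\ref{thm:main}.

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:never}]
Divide the least loss by the loss of an antipodal or flat code. By the two theorems the ratio is at most $C(\sqrt\tau+\kappa)/\tau\le C((\ln n)^{-1/2}+\eta)$ if $\tau\le\sqrt n$, and at most $Cn^{-1/6}$ otherwise. It is less than $1$ for small $\eta$ and large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Fix $n$ and $N$ and let $a\to0$. By \eqref{eq:slice}, $NP(U,a)=1+a\,\E\max_iu_i\cdot Z+O(a^2)$ uniformly in $U$, and $NQ(b)=1+b\,\E\max_i\xi_i+O(b^2)$. So $\sqrt{1-L(U,a)}$ tends, uniformly in $U$, to the ratio of the two expectations. It remains to apply Theorem~\ref{thm:main}, whose constants do not depend on $a$.
\end{proof}

\end{document}
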